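# The fermion closest to a hard wall: a universal law for $C^1$ or convex boxes, and exact large deviations in the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noninteracting fermions in a bounded domain $\mathcal D\subset\mathbb R^d$, $d\ge2$, with hard walls, no potential inside, and all levels filled up to the Fermi momentum $k_F$. We prove that the probability of finding no fermion within distance $\delta$ of the wall is $\exp[-(1+o(1))|\partial\mathcal D|\,k_F^{d-1}\mathcal G_d(k_F\delta)]$, with an explicit function $\mathcal G_d$. For $C^1$ or convex domains this holds as $k_F\to\infty$ and $\delta\to0$ at any relative speed. For every Lipschitz domain it holds when $k_F\delta$ stays bounded, and gives a Weibull law for the closest fermion. For the ball we also determine the large deviation function at fixed $\delta$, which was left open by Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr.

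---

In the ground state of an ideal Fermi gas the particle positions form a determinantal process, whose edge depends on the confinement. Smooth traps give the Airy kernel and its analogues [1]. Hard walls were studied by Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [2,3]. They computed the edge kernel of a ball and argued by images that it describes every smooth wall. Separating variables in the ball, they found three regimes for the fermion closest to the wall: typical, intermediate and large deviations.

Two questions remained. Do these laws survive without spherical symmetry? And what is the rate function of the third regime, of which only the limiting behaviors were obtained [2,4]? The limiting kernel does not answer the first question. An empty layer involves the whole wall, and once it is many wavelengths wide its probability is governed by exponentially small eigenvalues. The later computations of hole probabilities in [5] concern balls in the bulk, and also rely on rotation invariance.

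Here we answer the first question for layers of vanishing width, and the second for the ball in every $d\ge2$. We set $\hbar^2/2m=1$ and $k=k_F$. Let $H$ be the Dirichlet Laplacian of $\mathcal D$, and let $P=\mathbf 1(H\le k^2)$, with rank $N$ and kernel $K$. Let $z(x)$ be the distance to the wall and $z_{\min}$ its minimum over the $N$ fermions. With $\Lambda_\delta=\{x\in\mathcal D:z(x)<\delta\}$,
$$
{\rm Prob}(z_{\min}\ge\delta)=\det(1-P1_{\Lambda_\delta}P).
$$
The kernel of [2] on a half-space $\mathbb H$ is
$$
K^{\rm e}_d(\mathbf a,\mathbf b)=K_d^{\rm b}(|\mathbf a-\mathbf b|)-K_d^{\rm b}(|\mathbf a-\mathbf b^T|),\qquad K^{\rm b}_d(r)=\frac{{\rm J}_{d/2}(r)}{(2\pi r)^{d/2}},
$$
where $\mathbf b^T$ is the mirror image of $\mathbf b$. We put $\rho_d=K^{\rm b}_d(0)=\omega_d/(2\pi)^d$, with $\omega_d$ the volume of the unit ball.

We first record that this kernel needs only a tangent plane at one point.

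**Theorem 1.** *Let $\mathcal D$ be bounded and open, and $x_w\in\partial\mathcal D$. Suppose that, for large $k$, the set $k(\mathcal D-x_w)$ contains any given compact subset of the open half-space $\mathbb H$ and misses any given compact subset of $\mathbb R^d\setminus\overline{\mathbb H}$. Then $k^{-d}K(x_w+\mathbf a/k,x_w+\mathbf b/k)\to K^{\rm e}_d(\mathbf a,\mathbf b)$, locally uniformly on $\mathbb H\times\mathbb H$.*

For smooth walls, such asymptotics are classical [6], and our proof is a standard domain perturbation argument [7]. The bulk limit in general domains is treated in [8].

To state our main result, let $q(s)={\rm Det}(1-K_1^{\rm e})$ on $L^2(0,s)$, and
$$
\mathcal G_d(s)=-\int_{|p|<1}\frac{d^{d-1}p}{(2\pi)^{d-1}}\,\ln q\big(s\sqrt{1-|p|^2}\big).\tag{1}
$$
This is the intermediate deviation function of [2] per unit area. It satisfies
$$
\mathcal G_d(s)\underset{s\to0}{\sim}c_d\,s^3,\qquad \mathcal G_d(s)\underset{s\to\infty}{\sim}c'_d\,s^2,\qquad c_d=\frac{2\rho_d}{3(d+2)},\quad c_d'=\frac{\rho_{d-1}}{2(d+1)},\tag{2}
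$$
because $-\ln q(s)\sim 2s^3/(9\pi)$ as $s\to0$, by the Fredholm series, and $-\ln q(s)\sim s^2/4$ as $s\to\infty$ [9].

**Theorem 2.** *Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $k\to\infty$ and $\delta\to0^+$. Assume that either (i) $k\delta$ stays bounded, or (ii) $\mathcal D$ is $C^1$ or convex. Then*
$$
-\ln{\rm Prob}(z_{\min}\ge\delta)=(1+o(1))\,|\partial\mathcal D|\,k^{d-1}\,\mathcal G_d(k\delta).\tag{3}
$$

The shape of the box thus enters only through the area of its wall. In every bounded Lipschitz domain, (3) gives the Weibull law
$$
{\rm Prob}\big(k^{(d+2)/3}z_{\min}\ge x\big)\to e^{-c_d|\partial\mathcal D|x^3},\qquad x>0 .
$$
In case (ii) it gives the exponent $c_d'|\partial\mathcal D|k^{d+1}\delta^2$ throughout the range $k^{-1}\ll\delta\ll1$. The closest rigorous results that we know concern linear quantities: sums of squared normal derivatives of eigenfunctions [10], and boundary terms of traces on Lipschitz domains [11].

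For fixed $\delta$ we take the unit ball. Let $Q_d(w)$ be the probability that all fermions lie within radius $w$.

**Theorem 3.** *For $d\ge2$ and $0<w<1$, $-k^{-d-1}\ln Q_d(w)$ converges as $k\to\infty$ to*
$$
\Phi_d(w)=\frac1{\Gamma(d-1)}\int_0^1d\ell\,\ell^{d-2}\int_w^1dr\,(r-w)\Big(b(\ell,r)-\frac{\ell^2}{r^2}\Big),\tag{4}
$$
*where $b=b(\ell,r)>1$ is the unique solution of*
$$
\frac{\pi r}2=\arctan\sqrt{\frac{1-\ell^2}{b-1}}+\frac{\ell}{\sqrt b}\,\arctan\Big(\frac{\ell}{\sqrt b}\sqrt{\frac{b-1}{1-\ell^2}}\Big).\tag{5}
$$

Formula (4) reproduces both limits found in [2]: $\Phi_d(w)\sim\frac{d}{(d+1)!}(1-w)^2$ as $w\to1$, and $\Phi_d(w)\sim-\kappa_d\ln w$ as $w\to0$. The second shows that the condition $\delta\to0$ cannot be dropped from Theorem 2.

*Spherical box.* In each angular sector we add the fermions one at a time. Each addition is a double commutation of the radial Hamiltonian [12], and a Riccati equation turns it into an exact differential inequality. This use of commutation is in the spirit of [13]. In the limit the inequality becomes a Hamilton–Jacobi inequality. Integrating along the first part of a characteristic gives an upper bound, and integrating along the rest gives the matching lower bound. The function $b$ is a semiclassical potential with the occupied levels removed, as Lax–Levermore theory [14] would suggest. The proof is in Section A.

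*General domain.* For $k\delta\asymp1$ we combine the limit behind Theorem 1 with a uniform gap below $1$ in the spectrum of $P1_{\Lambda_\delta}P$. For $k\delta\to0$ the boundary Harnack principle carries that limit below the wavelength.

For $k\delta\to\infty$ we widen the empty layer in small steps and use the equation $(\partial_\sigma^2+H-k^2)\Psi=0$. Its supports spread at speed $1$, while its wave packets above the Fermi level move faster. The fast packets supply almost as many states as there are fermions expelled from the layer. A dimension count then shows that the cost of a step is determined, up to a small error, by waves that do not depend on the wall. Finite propagation speed is a classical spectral tool [15], and the count is modeled on total mass arguments for Bergman kernels [16]. The proofs are in Section B.

In conclusion, one formula describes, to leading order in the exponent, every thin empty layer along a $C^1$ or convex wall. We have not proved it for $k\delta\to\infty$ on a general Lipschitz wall, where we lack Lemma 3(b) below. We have also not determined the rate at fixed $\delta$ for other shapes than the ball.

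---

# Supplementary Material

## A) Spherical box: proof of Theorem 3

In the angular sector $l$, put $\nu=l+d/2-1$ and $U(r)=(\nu^2-\frac14)/r^2$. The orthonormal radial functions $\chi_j\propto\sqrt r\,{\rm J}_\nu(\sqrt{E_j}\,r)$ solve $-\chi_j''+U\chi_j=E_j\chi_j$ with $\chi_j(1)=0$. Define
$$
D_m(r)=\det_{i,j\le m}\int_0^r\chi_i\chi_j,\qquad y_m=(\ln D_m)',\qquad D_0=1 .
$$
The overlap matrix is block diagonal, so, as in [2],
$$
Q_d(w)=\prod_lD_{m_l}(w)^{g_d(l)},\qquad m_l=\#\{j:E_j\le k^2\},\tag{A1}
$$
with degeneracies $g_d(l)\sim2l^{d-2}/\Gamma(d-1)$. We have $m_l\le k$, and $m_l=0$ if $\nu\ge k$.

### A.1) An exact inequality

**Lemma 1.** *The function $u=y_m-y_{m-1}$ is positive on $(0,1)$. For real $\theta\in C_c^\infty(0,1)$,*
$$
\int\theta^2\Big[\frac{u^2}4+y_m'+y_{m-1}'\Big]\le\int\big[\theta'^2+(U-E_m)\theta^2\big].\tag{A2}
$$

*Proof.* Let $\chi=(\chi_1,\dots,\chi_m)^T$, $G=\int_0^r\chi\chi^T$, $\beta=G^{-1}\chi$ and $\mathsf E={\rm diag}(E_j)$. Then $y_m=\chi\cdot\beta$, and the Wronskian identity reads $G\mathsf E-\mathsf EG=\chi'\chi^T-\chi\chi'^T$. Differentiating $G\beta=\chi$ twice gives
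$$
G\beta''+(\chi\cdot\beta'+y_m')\chi+y_m\chi'=(U-\mathsf E)G\beta=G(U-\mathsf E)\beta+y_m\chi'-(\chi'\cdot\beta)\chi .
$$
Hence $\beta''=(U-2y_m'-\mathsf E)\beta$. Put $I=D_m/D_{m-1}$. Since $(G^{-1})_{mm}=1/I$ and $(G^{-1})'=-\beta\beta^T$, we get $u=I'/I=I\beta_m^2$.

To see that $\beta_m\ne0$, recall Sturm's theorem: a nonzero combination $f$ of $\chi_1,\dots,\chi_n$ has fewer than $n$ zeros in $(0,1)$. Liouville's proof applies here. The Wronskian $\chi_1^2(f/\chi_1)'$ vanishes at both ends, so by Rolle's theorem the operator $-\partial_r^2+U-E_1$ does not decrease the number of zeros. After normalization and division by $r^{\nu+1/2}$, its iterates converge in $C^1[0,1]$ to the highest eigenfunction present, whose zeros are simple.

It follows that $\det[\chi_j(r_i)]_{i,j\le n}$ has a fixed strict sign on ordered tuples. By Cramer's rule and Andréief's identity, with $r_m=r$,
$$
D_m\beta_m=\int_{0<r_1<\dots<r_{m-1}<r}\det[\chi_j(r_i)]_{i,j<m}\,\det[\chi_j(r_i)]_{i,j\le m}\ \ne\ 0 .
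$$
So $u>0$. The function $\zeta=u'/(2u)=\beta_m'/\beta_m+u/2$ satisfies
$$
\zeta'+\zeta^2=U-E_m-y_m'-y_{m-1}'-u^2/4 .
$$
Now (A2) is the inequality $\int(\theta'-\zeta\theta)^2\ge0$. ∎

Extend $y_m$ to real $m$ by linear interpolation, and set $Y(n,r)=k^{-2}y_{kn}(r)$. Then $Y(0,\cdot)=0$, and $Y$ increases with $n$. Interpolation changes the left side of (A2) by at most $|\int\theta^2u'|\le\frac1{4k}\int\theta^2u^2+4k\int\theta'^2$. Therefore
$$
\int\theta^2\Big[\frac{1-1/k}4(\partial_nY)^2+2\partial_rY\Big]\le k^{-2}\int\big[(1+4k)\theta'^2+(U-E_{\lceil kn\rceil})\theta^2\big].
$$

Fix a smooth $\theta_0$ supported in $(-\eta,\eta)$ with $\int\theta_0^2=1$. For a path $r(n)\in(\eta,1-\eta)$ with $\dot r>0$, take $\theta=\theta_0(\cdot-r(n))$ and $Z(n)=\int\theta^2\,Y(n,\cdot)$. Then $\dot Z=\int\theta^2(\partial_nY+\dot r\,\partial_rY)$. Completing the square in $\partial_nY$ gives
$$
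\dot Z\le\frac2{(1-1/k)\dot r}+\frac{\dot r}{2k^2}\Big[(1+4k)\int\theta_0'^2+\int U\theta^2-E_{\lceil kn\rceil}\Big].\tag{A3}
$$

### A.2) Large $N$ limit in one sector

Let $l/k\to\ell\in(0,1)$. By the Weyl law for Bessel zeros,
$$
k^{-1}\#\{j:E_j\le k^2e\}\to\mathcal N(e)=\frac1\pi\int_0^1\Big(e-\frac{\ell^2}{x^2}\Big)_+^{1/2}dx,\qquad \mathcal N'(e)=\frac{\sqrt{e-\ell^2}}{2\pi e}\quad(e>\ell^2).
$$
Thus $k^{-2}E_{\lceil kn\rceil}\to e(n)$ uniformly for bounded $n>0$, where $e(n)$ is the inverse function of $\mathcal N$. For $b>1$ and $0\le n\le\mathcal N(b)$, define
$$
r_b(n)=\frac\ell{\sqrt b}+\int_0^n\frac{2\,dn'}{\sqrt{b-e(n')}},\qquad
\mathcal S_b(n)=\int_0^n2\sqrt{b-e(n')}\,dn'-\frac12\int_{\ell/\sqrt b}^{r_b(n)}\Big(b-\frac{\ell^2}{x^2}\Big)dx .
$$
Insert the integral defining $\mathcal N$, exchange the integrations, and use
$$
\int_v^b\frac{de}{\sqrt{(e-v)(b-e)}}=\pi,\qquad\int_v^b\sqrt{\frac{b-e}{e-v}}\,de=\frac\pi2(b-v).
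$$
This gives
$$
r_b(\mathcal N(b))=1,\qquad\mathcal S_b(\mathcal N(b))=0 .\tag{A4}
$$
The map $b\mapsto r_b(\mathcal N(1))$ decreases strictly from $1$ to $0$ on $(1,\infty)$. An elementary integration turns $r=r_b(\mathcal N(1))$ into (5).

Follow the path $r_b$ up to $n_1=\mathcal N(b-\varepsilon)$, where $0<\varepsilon<b-1$. It stays in a compact subset of $(0,1)$, and (A3) reads $\dot Z\le\dot{\mathcal S}_b+O_\varepsilon(\eta)+o(1)$. Put $n_k=m_l/k\to\mathcal N(1)$. Integrate over $[0,n_k]$ using $Z(0)=0$, and over $[n_k,n_1]$ using $Z(n_1)\ge0$. Up to errors $O_\varepsilon(\eta)+o(1)$,
$$
\mathcal S_b(n_k)-\mathcal S_b(n_1)\le Z(n_k)\le\mathcal S_b(n_k).
$$
By (A4), $\mathcal S_b(n_1)\to0$ as $\varepsilon\to0$. All these statements are uniform for $b$ in compact subsets of $(1,\infty)$.

For $r$ in a compact subset of $(0,1)$, choose $b$ with $r_b(n_k)=r$. Then $b\to b(\ell,r)$ uniformly. So the $\theta_0^2$-average of $Y(n_k,\cdot)$ around $r$ is close to $\mathcal Y(r)=\mathcal S_{b(\ell,r)}(\mathcal N(1))$. Integrate in $r$, use $Y\ge0$, and let $k\to\infty$, $\eta\to0$, $\varepsilon\to0$ in this order. For $0<w<w'<1$ we obtain
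$$
k^{-2}\ln\frac{D_{m_l}(w')}{D_{m_l}(w)}\to\int_w^{w'}\mathcal Y(r)\,dr .\tag{A5}
$$
When the upper limit $r$ in $\mathcal S_b$ is held fixed, the derivative in $b$ vanishes at $b=b(\ell,r)$. Hence $\mathcal Y'=-\frac12(b-\ell^2/r^2)$. Also $\mathcal Y(1^-)=0$, by (A4) at $b=1$. Consequently
$$
\int_w^1\mathcal Y=\frac12\int_w^1(r-w)\Big(b(\ell,r)-\frac{\ell^2}{r^2}\Big)dr .\tag{A6}
$$

### A.3) Sum over the sectors

Apply (A3) to the straight path $n\mapsto r(1+n)/2$, $0\le n\le1$. It gives $Z(1)\le C_{w,w'}$ for all $\nu\le k$ and $r$ near $[w,w']$. Since $n_k\le1$, the left side of (A5) is bounded uniformly in $l$. By (A1) and dominated convergence,
$$
k^{-d-1}\ln\frac{Q_d(w')}{Q_d(w)}\to\frac2{\Gamma(d-1)}\int_0^1d\ell\,\ell^{d-2}\int_w^{w'}\mathcal Y .
$$
By (B8) below, $0\le-\ln Q_d(w')\le Ck^{d+1}(1-w')^2$ for $w'$ near $1$ and $k$ large. Letting $w'\to1$ and using (A6) proves Theorem 3. ∎

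The limits of $\Phi_d$ follow by dominated convergence, since $1<b\le1+4/r^2$. Indeed $b\to1$ as $r\to1$, while $r\sqrt b\to\ell+2\mathcal N(1)$ as $r\to0$. The latter gives $\kappa_d=\frac4{\Gamma(d-1)}\int_0^1\ell^{d-2}\mathcal N(1)(\mathcal N(1)+\ell)\,d\ell$, the constant of [2].

## B) General domain: proofs of Theorems 1 and 2

Write $\mathcal F={\rm Ran}\,P$, $L(\Lambda)=-\ln\det(1-P1_\Lambda P)$, $L(t)=L(\Lambda_t)$ and $A_t=\mathcal D\setminus\Lambda_t$. Constants $C,c$ depend only on $\mathcal D$ unless they carry a subscript. Passing to subsequences, it suffices to prove (3) when $k\delta$ has a limit in $[0,\infty]$. The three cases are treated in B.3, B.4 and B.5.

### B.1) Method of images

**Lemma 2.** *Let $O$ be $\mathbb R^d$ or an open half-space. Let $O_n$ be bounded open sets that eventually contain each compact subset of $O$ and miss each compact subset of $\mathbb R^d\setminus\overline O$. Let $P_n,P_\infty$ be the Dirichlet spectral projectors of $O_n,O$ on $[0,1]$, extended by zero, with kernels $K_n,K_\infty$. Then $P_n\to P_\infty$ strongly, and $K_n(\cdot,\mathbf a)\to K_\infty(\cdot,\mathbf a)$ in $L^2(\mathbb R^d)$, locally uniformly in $\mathbf a\in O$.*

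*Proof.* Let $H_n,H_\infty$ be the Dirichlet Laplacians. For $f\in L^2$, the functions $u_n=(1+H_n)^{-1}f$ are bounded in $H^1(\mathbb R^d)$. Any weak limit vanishes outside $\overline O$ and solves $(1-\Delta)u=f$ in $O$, so it equals $(1+H_\infty)^{-1}f$. The convergence is strong because $\|u_n\|_{H^1}^2=\langle f,u_n\rangle$. Since $H_\infty$ has no eigenvalues, $\phi(H_n)P_n\to\phi(H_\infty)P_\infty$ strongly for every $\phi\in C[0,1]$.

Let $\mu_{\mathbf a}$ be a smooth radial probability density of small fixed radius, centered at $\mathbf a$. If $-\Delta f=Ef$ near its support, then $\int\mu_{\mathbf a}f=\hat\mu(E)f(\mathbf a)$, with $\hat\mu$ continuous and positive on $[0,1]$. Hence $K_n(\cdot,\mathbf a)=\hat\mu(H_n)^{-1}P_n\mu_{\mathbf a}$, and likewise for $K_\infty$. As $\mathbf a$ ranges over a compact set, the $\mu_{\mathbf a}$ form a compact set in $L^2$. The claim follows. ∎

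Theorem 1 follows from $K_n(\mathbf a,\mathbf b)=\langle K_n(\cdot,\mathbf a),K_n(\cdot,\mathbf b)\rangle$, since odd reflection gives $K_\infty=K^{\rm e}_d$ on $\mathbb H$.

From now on $\mathcal D$ is Lipschitz. In a chart where $\mathcal D=\{x_d>\varphi(x')\}$, put $x(t)=(x',\varphi(x')+t)$ and $\mathsf n=(1+|\nabla\varphi|^2)^{-1/2}$. The area element is $dx'/\mathsf n$, and $ct\le z(x(t))\le t$. For almost every $x'$, the hypothesis of Theorem 1 holds at $x(0)$ and $z(x(t))/t\to\mathsf n$. In particular $|\Lambda_t|\sim|\partial\mathcal D|\,t$. We sum over charts with a continuous partition of unity, which we leave implicit.

Comparison with the free heat kernel at time $k^{-2}$ gives $K(x,x)\le Ck^d$. Lemma 2 with $O=\mathbb R^d$ gives $k^{-d}K(x,x)\to\rho_d$ uniformly as $kz(x)\to\infty$. Thus ${\rm tr}\,P1_{\Lambda_t}\le Ck^dt$, and
$$
{\rm tr}\,P1_{\Lambda_t}=(\rho_d+o(1))|\partial\mathcal D|\,k^dt\qquad(t\to0,\ kt\to\infty).\tag{B1}
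$$
Hardy's inequality $\|f/z\|\le C\|\nabla f\|$ gives
$$
\|P1_{\Lambda_t}P\|\le C(kt)^2.\tag{B2}
$$

### B.2) Concentration near the wall

Write $\|f\|_t=\|f\|_{L^2(A_t)}$.

**Lemma 3.** *Let $f\in\mathcal F$.*

*(a) For each $s>0$ and all large $k$, $\|f\|\le C_s\|f\|_{s/k}$.*

*(b) If $\mathcal D$ is $C^1$ or convex, there are $t_0,h_0>0$ such that, for $1/k\le t\le t_0$ and $0<h\le h_0$,*
$$
\|f\|\le e^{Ckt}\|f\|_t,\qquad\|f\|_t\le C\,e^{Ckt/\ln(1/h)}\|f\|_{(1+h)t}.
$$

These are boundary layer versions of the Lebeau–Robbiano inequality, and the first bound in (b) follows the approach of [17]. We use the three-ball inequality of [18], in the form of Lemma 3 of [17]. Suppose that the intersection of a Lipschitz domain with a ball $\mathbb B_{r_3}$ is star-shaped about the center, and that $u$ is harmonic there and vanishes on the wall. Then, in $L^2$ norms over the domain,
$$
\|u\|_{\mathbb B_{r_2}}\le\|u\|_{\mathbb B_{r_1}}^{\vartheta}\|u\|_{\mathbb B_{r_3}}^{1-\vartheta},\qquad\vartheta=\frac{\ln(r_3/r_2)}{\ln(r_3/r_1)},\quad r_1<r_2<r_3 .\tag{B3}
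$$

*Proof of Lemma 3.* Take $\|f\|=1$. The function $u(x,y)=\cosh(y\sqrt H)f(x)$ is harmonic on $\mathcal D\times\mathbb R$ and even in $y$, and $\|u(\cdot,y)\|\le e^{k|y|}$. Let $B_r\subset\mathbb R^d$ and $\mathbb B_r\subset\mathbb R^{d+1}$ be balls about a point of $A_t$. For $M\ge1$, $Mr\le t/2$ and every integer $n\ge1$,
$$
\sup_{\mathbb B_{Mr}}|u|\le C_M^n\Big[r^{-d/2}\|f\|_{B_r}+(r/t)^n\,t^{-(d+1)/2}\|u\|_{\mathbb B_t}\Big].\tag{B4}
$$
To see this, let $\mathsf T$ be the Taylor polynomial of $u$ of degree less than $n$. Interior derivative estimates bound $u-\mathsf T$ by the second term. Being harmonic and even, $\mathsf T$ equals $\sum_j(-1)^jy^{2j}\Delta_x^j\mathsf T(x,0)/(2j)!$. After scaling to $r=1$, the coefficients of $\mathsf T(\cdot,0)$ are at most $C^n\|\mathsf T(\cdot,0)\|_{B_1}$. So $\sup_{\mathbb B_M}|\mathsf T|\le C_M^n\|\mathsf T(\cdot,0)\|_{B_1}$, which gives (B4).

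Take $r=ht$ and a maximal $r$-separated subset of $A_{t+2r}$. Moving upward in a chart increases $z$ at a rate bounded below. So for a fixed $M$, the balls $B_{Mr}$ about these points cover $A_t$. The balls $B_r$ lie in $A_{t+r}$ and have bounded overlap, while the $\mathbb B_t$ overlap at most $Ch^{-d}$ times. Squaring (B4) and summing gives, for small $t$ and $h$,
$$
\|f\|_t\le C_0^n\big[\|f\|_{(1+h)t}+h^ne^{kt}\big],\qquad n\ge1.\tag{B5}
$$

(a) By (B2), $\|f\|_{c/k}\ge\frac12$. Fix a small $h\le1/(2C_0)$. If $kt\le s$ and $\|f\|_t\ge\epsilon$, choose $n$ with $2^{-n}e^s\le\epsilon/2$. Then (B5) gives $\|f\|_{(1+h)t}\ge C_0^{-n}\epsilon/2$. A number of steps depending only on $s$ and $\mathcal D$ leads past $t=s/k$.

(b) For a fixed $M$, we can cover $\Lambda_t$ by balls $B_{Mt}$ centered in $A_{2t}$, such that the sets $\mathcal D\cap B_{4Mt}$ have bounded overlap and are star-shaped about their centers. To do so, push a maximal $t$-separated subset of $\Lambda_t$ inward by a fixed multiple of $t$. For convex $\mathcal D$ star-shapedness is automatic. For $C^1$ walls, use charts of small slope, a shift by $3t$, and $M=4$.

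Extended by zero, $|u|$ is subharmonic, so $\|f\|_{B_{Mt}}\le Ct^{-1/2}\|u\|_{\mathbb B_{2Mt}}$. Apply (B3) with radii $r,2Mt,4Mt$, and then (B4), where $r/t$ is a small constant. Summing with Hölder's inequality gives
$$
\|f\|_{L^2(\Lambda_t)}\le C\big(C^n\|f\|_t+2^{-n}e^{kt}\big)^{\vartheta}e^{4Mkt}.
$$
If $\|f\|_t\le\frac12$, the left side is at least $\frac12$. Taking $n$ to be a large multiple of $kt$ proves the first bound. For the second, the first gives $e^{kt}\le e^{C_1kt}\|f\|_{(1+h)t}$, and we take $n=\lceil C_1kt/\ln(1/h)\rceil$ in (B5). ∎

### B.3) Intermediate regime: $k\delta\to s\in(0,\infty)$

With $\Upsilon(x)=-x^{-1}\ln(1-x)$,
$$
L(\delta)=\int_{\Lambda_\delta}\big\langle K(\cdot,x),\Upsilon(P1_{\Lambda_\delta}P)K(\cdot,x)\big\rangle\,dx .
$$
By Lemma 3(a), the spectrum of $P1_{\Lambda_\delta}P$ stays in a fixed compact subset of $[0,1)$. The integrand is therefore at most $C_sk^d$.

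In a chart put $x=x(\sigma/k)$, and magnify by $k$ about $x(0)$. For almost every $x'$, Lemma 2 applies, and $1_{\Lambda_\delta}$ converges strongly to the indicator $1_s$ of the slab of width $s$. Hence $k^{-d}$ times the integrand tends to $\Xi(\mathsf n\sigma)$, where
$$
\Xi(a_n)=\big\langle K_d^{\rm e}(\cdot,\mathbf a),\Upsilon(P_\infty1_sP_\infty)K_d^{\rm e}(\cdot,\mathbf a)\big\rangle
$$
depends only on the height $a_n$ of $\mathbf a$. Dominated convergence gives $k^{1-d}L(\delta)\to|\partial\mathcal D|\int_0^s\Xi$.

A Fourier transform along the wall decomposes $P_\infty$ into the half-line projectors with kernels $\kappa K_1^{\rm e}(\kappa\,\cdot,\kappa\,\cdot)$, where $\kappa=\sqrt{1-|p|^2}$ and $|p|<1$. The fiber $p$ contributes $-\ln q(\kappa s)$ to $\int_0^s\Xi$. So $\int_0^s\Xi=\mathcal G_d(s)$, which proves (3) in this case.

### B.4) Typical regime: $k\delta\to0$

By (B2), $L(\delta)=(1+o(1))\,{\rm tr}\,P1_{\Lambda_\delta}$. We need the density at distances far below $1/k$. Let $\mathsf g$ be the Green function of $\mathcal D$ with a fixed pole, and put $\gamma(x',t)=\mathsf g(x(t))/t$. We use two classical facts about Lipschitz domains [19].

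1. *Dahlberg's theorem.* Harmonic measure is doubling, and its density satisfies a reverse Hölder inequality with some exponent $p_0>2$. The quantity $\gamma(x',t)$ is comparable to the mean of this density over the boundary ball of radius $t$ about $x(0)$. It has a finite positive limit as $t\to0$ for almost every $x'$.
2. *Boundary Harnack principle.* If two positive harmonic functions vanish on the wall in a ball, their quotient, normalized at an interior point, is bounded and Hölder continuous in a smaller ball, with scale-invariant constants. The numerator may also be any bounded harmonic function vanishing on the wall, normalized by its supremum: split its boundary values into positive and negative parts.

By the first fact and Jensen's inequality on balls of radius $1/k$, the ratio $\gamma(\cdot,t)/\gamma(\cdot,1/k)$ is bounded in $L^{p_0}(dx')$, uniformly in $t\le1/k$.

Apply the second fact in $\mathcal D\times\mathbb R$, at scale $1/k$, to $\mathsf g$ and $u=\cosh(y\sqrt H)f$, where $f\in\mathcal F$ and $\|f\|=1$. Here $|u|\le Ck^{d/2}$ for $|y|\le C/k$. Take the supremum over $f$, using $\sup_f|f(x)|=K(x,x)^{1/2}$, and define
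$$
\Theta_k(x',t)=\frac{K(x(t),x(t))^{1/2}}{k^{d/2+1}\,t}.
$$
We find that $\Theta_k(x',t)\gamma(x',1/k)/\gamma(x',t)$ is bounded and Hölder continuous in $kt\in(0,1]$, uniformly in $k$ and $x'$. In particular the functions $\Theta_k(\cdot,t)^2$, $t\le1/k$, are uniformly integrable.

For almost every $x'$, the ratio of the $\gamma$'s tends to $1$ uniformly in $t\le1/k$. Theorem 1 and $K_d^{\rm e}(\mathbf a,\mathbf a)\sim3c_da_n^2$ give
$$
\lim_{\sigma\to0}\lim_{k\to\infty}\Theta_k(x',\sigma/k)^2=3c_d\,\mathsf n^2 .
$$
By the uniform Hölder bound, $\Theta_k(x',t)^2$ has this same limit whenever $k\to\infty$ and $kt\to0$. The contribution of a chart to $k^{-d-2}\delta^{-3}\,{\rm tr}\,P1_{\Lambda_\delta}$ is therefore
$$
\int dx'\int_0^{1/c}d\sigma\,\sigma^2\,\Theta_k(x',\delta\sigma)^2\,\mathbf 1\{z(x(\delta\sigma))<\delta\}\ \longrightarrow\ c_d\int\frac{dx'}{\mathsf n}.
$$
Thus $L(\delta)\sim c_d|\partial\mathcal D|k^{d+2}\delta^3$, which is (3) by (2). This completes case (i).

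### B.5) Wide layers: $k\delta\to\infty$

Now $\mathcal D$ is $C^1$ or convex.

#### Cost of widening the layer

Let $\Lambda\subset\Lambda'\subset\Lambda_{t_0}$ have complements $A\supset A'$, and put $B=\Lambda'\setminus\Lambda$. Let $\Pi,\Pi'$ be the rank $N$ projectors onto $1_A\mathcal F$ and $1_{A'}\mathcal F$. Then $S=1_\Lambda+\Pi$ and $S'=1_{\Lambda'}+\Pi'$ project onto $\mathcal F+L^2(\Lambda)$ and $\mathcal F+L^2(\Lambda')$. In particular $P\le S\le S'$. Define
$$
T=(1-S)\big|_{L^2(B)}:\ L^2(B)\to{\rm Ran}(S'-S),\qquad\varrho=\max_{f\in\mathcal F\setminus\{0\}}\frac{\|1_Af\|}{\|1_{A'}f\|}.
$$
The map $T$ is onto, and $T^*T=1-1_B\Pi1_B$. Apart from $1$, the eigenvalues of $T^*T$ are those of $\Pi1_{A'}\Pi$ on ${\rm Ran}\,\Pi$. So $T$ is invertible, and
$$
\det T^*T=e^{-[L(\Lambda')-L(\Lambda)]},\qquad\varrho^{-2}\le T^*T\le1,\qquad{\rm tr}(1-T^*T)\le{\rm tr}\,P1_{\Lambda'} .\tag{B6}
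$$
For the last bound, note that ${\rm tr}\,\Pi1_B=N-{\rm tr}\,1_{A'}S1_{A'}$ and $S\ge P$. Since $-\ln x\le(1-x)(1-\ln x)$,
$$
0\le L(\Lambda')-L(\Lambda)\le(1+2\ln\varrho)\,{\rm tr}\,P1_{\Lambda'}.\tag{B7}
$$
With Lemma 3(b) this has two consequences. Taking $\Lambda=\emptyset$,
$$
L(t)\le Ck^{d+1}t^2\qquad(1/k\le t\le t_0).\tag{B8}
$$
Moreover, if $t\to0$, $kt\to\infty$ and $\epsilon\to0$, then
$$
\Lambda_{(1-\epsilon)t}\subset\Lambda\subset\Lambda_{(1+\epsilon)t}\quad\Longrightarrow\quad L(\Lambda)=L(t)+o(k^{d+1}t^2).\tag{B9}
$$

**Lemma 4.** *For each small $h>0$ there is a function $\Gamma_h$, depending only on $d$ and $h$, such that*
$$
\limsup_{t\to0,\ kt\to\infty}\left|\frac{L((1+h)t)-L(t)}{|\partial\mathcal D|\,k^{d+1}t^2}-\Gamma_h(kt)\right|\le\frac{Ch}{\ln(1/h)} .
$$

We prove this in four steps. We take $t$ as the unit of length. Then $k$ stands for the former $kt$, and the wall has area $\mathcal A=|\partial\mathcal D|t^{1-d}$. Both $k$ and $\mathcal A$ tend to infinity, with no relation between them, and $h$ is fixed.

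#### Step 1: wave packets above a plane

For $p=(p',p_d)\in\mathbb R^d$ with $|p|>1$, let $v(p)=p/\sqrt{|p|^2-1}$. Consider the open set
$$
\Sigma=\{(x_d,p):\ |p|>1,\ \ 1+h<x_d<h+|v_d(p)|\}.
$$
We have $|v_d|>1$ exactly when $|p'|<1$. With $\kappa=\sqrt{1-|p'|^2}$,
$$
|\Sigma|=\int_{|p'|<1}dp'\ 2\int_\kappa^\infty\Big(\frac{p_d}{\sqrt{p_d^2-\kappa^2}}-1\Big)dp_d=\int_{|p'|<1}2\kappa\,dp'=\omega_d .\tag{B10}
$$
This is exactly the volume of the Fermi ball.

Choose a finite union $\Sigma_0\subset\Sigma$ of compact boxes with $|\Sigma_0|>(1-h)\omega_d$. On $\Sigma_0$, the quantities $x_d,|p|,|v|$ are bounded by some $M$. Define the travel time $\tau=(x_d-h)/v_d$, which may be negative. Choose $\eta>0$ so small that $\eta\sqrt d\le h$, and that $|\tau|\le1-\eta$ and $x_d\ge1+h+\eta$ on $\Sigma_0$.

Let $\mathcal C=(0,R)^{d-1}\times(-R,R)$ with $R>2M+11$. Consider pairs $(Q,\xi)$, where $Q$ is a cube of the grid $\eta\mathbb Z^d$ with center $x$, and $\xi\in(2\pi/\eta)\mathbb Z^d$. Keep those with $(x_d,\xi/k)\in\Sigma_0$ and $x'\in[M+5,R-M-5]^{d-1}$. The packets
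$$
\psi=\eta^{-d/2}\,1_Q\,e^{i\xi\cdot x}
$$
are orthonormal. Fix $\eta$ small and then $R$ large, depending only on $d$ and $h$. By Riemann sums, the number $n_0$ of packets satisfies
$$
(1-h)\rho_dR^{d-1}k^d\le n_0\le C_hk^d
$$
for large $k$.

#### Step 2: placing the packets along the wall

There are $m=\lfloor(1-h)\mathcal AR^{1-d}\rfloor$ disjoint rigid copies of $\mathcal C$ in each of which, in its own coordinates,
$$
\{x_d>\epsilon\}\subset\mathcal D\subset\{x_d>-\epsilon\},\qquad\epsilon=o(1).
$$
To construct them, fix $\epsilon_1>0$ and apply the theorems of Rademacher, Egorov and Lusin to the unscaled wall. Apart from a fraction $\epsilon_1$ of its area, it consists of finitely many disjoint compact pieces with the following properties. On each piece the wall is uniformly differentiable, the normal is within $\epsilon_1$ of a fixed vector, and projection along that vector is injective.

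Tile each plane of projection by cubes of side $R$ in the new units. Over each tile that meets the projected piece, place one box with its midplane through a point of the piece lying over that tile. For small $t$ these boxes are disjoint, their number is at least $(1-C\epsilon_1)\mathcal AR^{1-d}$, and $\epsilon\le CR\epsilon_1$. Finally let $\epsilon_1\to0$ slowly and discard the surplus boxes.

Call the *core* of a box the part of $\mathcal D$ in it with $x_d<3/2$ and $x'\in(2,R-2)^{d-1}$. There $|z-x_d|\le\epsilon$. Put $\tilde z=x_d$ in the cores and $\tilde z=z$ elsewhere, and take
$$
\Lambda=\{\tilde z<1\},\qquad\Lambda'=\{\tilde z<1+h\}.
$$
By (B9) it suffices to estimate $L(\Lambda')-L(\Lambda)$. Lemma 3(b) gives $\ln\varrho\le Ck/\ln(1/h)$ for large $k$.

Copying the packets into every box gives orthonormal functions $\psi_1,\dots,\psi_n$ supported in $A'$, with $n=mn_0$. With (B1), we have eventually
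$$
n\ge(1-3h)\rho_d\mathcal Ak^d,\qquad{\rm tr}\,P1_{\Lambda'}\le(1+2h)\rho_d\mathcal Ak^d .\tag{B11}
$$

#### Step 3: producing the packets from inside the layer

Fix $\psi_j$, with its $Q,\xi,v,\tau$. Put $\lambda=\sqrt{|\xi|^2-k^2}\ge c_hk$, so that $v=\xi/\lambda$. Choose $\phi\in C_c^\infty(Q)$, a translate of one fixed function, with $\|\phi-\eta^{-d/2}1_Q\|\le h$. Set
$$
w(\sigma,x)=e^{i\xi\cdot x-i\lambda(\sigma-\tau)}\,\phi\big(x-(\sigma-\tau)v\big).
$$
As $\sigma$ goes from $0$ to $\tau$, the support of $w$ moves inside $\mathcal D$ from a cube centered at height $h$ to $Q$. Let $\Psi_j$ be the value at time $\tau$ of the solution of
$$
(\partial_\sigma^2+H-k^2)\Psi=0
$$
that has the same Cauchy data as $w$ at $\sigma=0$. It has three properties.

**(1) $\Psi_j$ is supported in $\Lambda'$.** The equation has propagation speed $1$, and $|\tau|\le1-\eta$. So the support stays in the core, below height $1+h$.

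**(2) $1_B\Psi_j$ does not depend on the wall.** Points of $B$ have $z\ge1-\epsilon>|\tau|$, so their backward light cones avoid the wall. Hence $1_B\Psi_j$ is the solution of the same Cauchy problem in $\mathbb R^d$, restricted to the slab $1\le x_d<1+h$.

**(3) The function $g_j=(1-P)\Psi_j$ satisfies $\|g_j-\psi_j\|\le2h$ for large $k$.** A direct computation gives
$$
(\partial_\sigma^2+H-k^2)w=\mathsf r,\qquad \mathsf r=e^{i\xi\cdot x-i\lambda(\sigma-\tau)}\big[(v\cdot\nabla)^2\phi-\Delta\phi\big]\big(x-(\sigma-\tau)v\big).
$$
Both $f=w(\sigma)$ and $f=\mathsf r(\sigma)$ satisfy $\|f\|\le C_h$ and $\|(H-|\xi|^2)f\|\le C_hk$. Their spectral components in $H\le k^2+\lambda^2/2$ are therefore $O_h(1/k)$. On ${\rm Ran}(1-P)$, put $\omega=\sqrt{H-k^2}$. For $|\sigma|\le1$ we have $|\sin(\sigma\omega)/\omega|\le\min(1,1/\omega)$. Duhamel's formula then gives $\|(1-P)(\Psi_j-w(\tau))\|=O_h(1/k)$. Also $\|Pw(\tau)\|=O_h(1/k)$ and $\|w(\tau)-\psi_j\|\le h$, which proves the claim.

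Define $W:\mathbb C^n\to L^2(B)$ by $We_j=k\,1_B\Psi_j$. By property (2), $W$ is an orthogonal sum of $m$ copies of an operator $W_0$ that depends only on $d,h,k$. Put
$$
\Gamma_h(k)=(1-h)R^{1-d}k^{-d-1}\ln\det(1+W_0^*W_0).
$$
This is bounded for large $k$, because $\|W_0\|\le e^{2k}$. Hence
$$
\ln\det(1+WW^*)=\big(\Gamma_h(k)+o(1)\big)\mathcal Ak^{d+1}.\tag{B12}
$$

#### Step 4: counting dimensions

On ${\rm Ran}(S'-S)$ let $X=T(1+WW^*)T^*$. It differs from the identity by finite rank, and by (B6)
$$
\ln\det X=\ln\det(1+WW^*)-[L(\Lambda')-L(\Lambda)].\tag{B13}
$$
We show that $\ln\det X$ is small.

*Upper bound.* By properties (1) and (3), $TWe_j=k(1-S)g_j$ has norm at most $2k$. Since $TT^*\le1$, Hadamard's inequality gives
$$
\ln\det X\le n\ln(1+4k^2)=o(\mathcal Ak^{d+1}).
$$

*Lower bound.* We have $X\ge TT^*\ge\varrho^{-2}$. By (B6), the eigenvalues of $X$ in $[\frac12,1]$ contribute at most $2\,{\rm tr}\,P1_{\Lambda'}$ to $-\ln\det X$. Let $F\le S'-S\le1-P$ be the spectral projector of $X$ for the eigenvalues below $\frac12$. Then
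$$
-\ln\det X\le2\,{\rm tr}\,P1_{\Lambda'}+2\ln\varrho\cdot{\rm rank}\,F .\tag{B14}
$$

A unit vector $f\in{\rm Ran}\,F$ vanishes on $\Lambda$, and satisfies $T^*f=1_Bf$ and $\Pi'f=1_{A'}f$. Therefore
$$
\|1_Bf\|^2+k^2\sum_j|\langle\Psi_j,f\rangle|^2=\langle f,Xf\rangle\le\tfrac12 .
$$
It follows that $\|\Pi'f\|^2\ge\frac12$, so ${\rm rank}\,F\le2\,{\rm tr}\,F\Pi'$. It also follows that $\|Fg_j\|=\|F\Psi_j\|\le1/k$.

Now $g_j\in\mathcal F+L^2(\Lambda')$, so $\Pi'g_j=1_{A'}g_j$, which has norm at least $1-2h$. For the projector $F'=1-P-F$ we get
$$
\|\Pi'F'\psi_j\|\ge\|\Pi'g_j\|-1/k-2h\ge1-5h .
$$
The $\psi_j$ are orthonormal, so ${\rm tr}\,F'\Pi'\ge(1-10h)n$. Moreover ${\rm tr}\,P\Pi'=N-{\rm tr}\,P1_{\Lambda'}$, because $\Pi'P=1_{A'}P$. Since $P+F+F'=1$ and ${\rm tr}\,\Pi'=N$, (B11) gives
$$
{\rm tr}\,F\Pi'\le{\rm tr}\,P1_{\Lambda'}-(1-10h)n\le15h\,\rho_d\mathcal Ak^d .
$$
Inserting this in (B14),
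$$
-\ln\det X\le\Big(\frac{Ch}{\ln(1/h)}+o(1)\Big)\mathcal Ak^{d+1}.
$$
With (B12) and (B13), this proves Lemma 4. ∎

#### Matching with the intermediate regime

Return to the original units. In Lemma 4, fix a large $s=kt$ and let $t\to0$. By B.3 the quotient tends to $s^{-2}[\mathcal G_d((1+h)s)-\mathcal G_d(s)]$. By (2),
$$
\limsup_{s\to\infty}\big|\Gamma_h(s)-c_d'\,[(1+h)^2-1]\big|\le\frac{Ch}{\ln(1/h)} .
$$
So Lemma 4 holds with $\Gamma_h$ replaced by the constant $c_d'[(1+h)^2-1]$.

Let $\delta\to0$ and $k\delta\to\infty$. Apply this at $t_j=(1+h)^{-j}\delta$ for $j=1,\dots,J$, and add the results. We have $h\sum_jt_j^2\le\delta^2$, and (B8) bounds $L(t_J)$. Hence
$$
\limsup\left|\frac{L(\delta)}{|\partial\mathcal D|\,k^{d+1}\delta^2}-c_d'\right|\le\frac C{\ln(1/h)}+C(1+h)^{-2J}.
$$
Let $J\to\infty$ and then $h\to0$. By (2) this is (3), and Theorem 2 is proved. ∎
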